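# Cycles in Multi-View Decision Processes: The Long-Horizon Helper Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-view decision process, an AI that knows the true dynamics helps a human who plans with wrong ones. The AI's policy is computed by backwards induction, which need not converge as the horizon grows. We ask whether it at least ends in a cycle. For a deterministic AI we prove that it does, in every non-degenerate game, for all discount factors outside a closed set of Hausdorff dimension zero. That set can be uncountable. The theorem extends to general-sum stochastic games, and shows that value iteration in turn-taking games almost always finds a cyclic equilibrium. For an AI that randomizes, the answer depends on how control is shared. A cycle emerges in almost every intervention game, but there is an open set of three-state multi-view processes in which one emerges for at most countably many discount factors in an interval.

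## 1 Introduction

Dynamic programming rests on a principle of Bellman [1957]:

> *An optimal policy has the property that whatever the initial state and initial decision are, the remaining decisions must constitute an optimal policy with regard to the state resulting from the first decision.*

For one decision maker, discounted values converge as the horizon grows, and a single decision rule is optimal in the limit. This can fail for two decision makers even if they share a goal. Think of an AI that drives a car along the better route whenever its passenger will tolerate it. The passenger mistrusts that route, and the prospect of taking it tomorrow may make her override it today. The AI then yields, her outlook improves, and one step earlier she tolerates the route again.

Dimitrakakis et al. [2017] model such situations as *multi-view decision processes* (MVDPs). They solve them by backwards induction, in a deterministic version, PURE, and a randomized version, MIXED. They single out *intervention games*, where the human can override the AI at a cost. They also note that their algorithm may not reach a stationary policy, and mention cyclic equilibria as an analogy.

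Must the algorithm reach a cycle? If so, the helper needs only a finite table and a clock, however long the interaction lasts. We give three answers.

- **PURE almost always reaches a cycle.** For any fixed non-degenerate game, the exceptional discount factors lie in a closed set of Hausdorff dimension zero (Theorem 1). They can be uncountable (Proposition 1).
- **MIXED reaches a cycle in almost every intervention game** (Theorem 2).
- **MIXED can be robustly aperiodic in other MVDPs** (Theorem 3).

Backwards induction jumps when an agent is tied between two actions, and the difficulty is to show that ties cannot keep recurring. Our main tool is to measure the values with a non-Archimedean absolute value in which the discount factor is small. In that absolute value every agent is myopic.

### 1.1 Related work

The closest work is that of Zinkevich et al. [2005], who introduced cyclic equilibria. They proved that value iteration finds one in a class of two-state turn-taking games, and observed that it does so in nearly all of their random games. Corollary 1 proves almost-sure convergence for turn-taking games of every size. For Stackelberg games, Bucarey López et al. [2023] prove convergence in special classes and show that it can fail in general. Jeong and Lee [2026] give finite-time error bounds under a relaxation of the equilibrium conditions. Later work on intervention games studies an unknown human model [Çelikok et al., 2022]. We know of no general periodicity theorem in this literature.

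PURE is a *piecewise contraction*. Typical periodicity of such maps is known for conformal maps of the plane [Bruin and Deane, 2009] and on the interval [Nogueira et al., 2018], where exceptional sets of dimension zero also appear [Gaivão, 2022]. In higher dimensions, the results we know perturb the partition independently of the maps [Chazelle, 2015, Gaivão and Pires, 2024], or allow general perturbations of the maps [Jain and Liverani, 2025]. Neither freedom is available here, since the same rewards and kernels define both the maps and the partition. Contraction alone does not suffice, as it permits positive entropy [Kruglikov and Rypdal, 2006].

From this literature we take the plan of counting itineraries and then discarding parameters. Lemma 2 is a variant of the bound of entropy by multiplicity [Buzzi, 1997], and Lemma 3 is standard zero counting. The use of a non-Archimedean absolute value on the reals follows Monsky [1970]. The new step is to use it to exclude recurring ties, in any dimension and with only discount factors as parameters.

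**Paper organization.** Section 2 gives the model and four general lemmas. Section 3 states the periodicity theorems, Section 4 shows their limits, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 The Setting and Basic Properties

A *game* has a finite state set $\mathcal S$, finitely many joint actions at each state, and finitely many agents. Agent $i$ has rewards $\rho_i(s,a)$ and believes that the next state has distribution $\mu_i(s,a)$. The discount factor is $\gamma\in(0,1)$. An MVDP has two agents, the AI $\mathscr P_1$ and the human $\mathscr P_2$, with $\rho_1=\rho_2$. A stochastic game has equal kernels.

Backwards induction starts from terminal values $V^0=(V_i^0)_i$. After $t$ backups it forms
$$Q_i^t(s,a)=\rho_i(s,a)+\gamma\,\mu_i(s,a)\cdot V_i^t .$$
It then selects a *decision rule*, which gives a possibly random joint action at each state. The value $V_i^{t+1}(s)$ is the expectation of $Q_i^t(s,\cdot)$ under that rule.

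- In **PURE**, $\mathscr P_1$ picks the action that maximizes $Q_1^t$, given that $\mathscr P_2$ best responds according to $Q_2^t$. Ties are broken by a fixed convention that depends only on the order of the $Q$-values.
- In **MIXED**, there is one linear program for each action of $\mathscr P_2$. It finds the best distribution for $\mathscr P_1$ to which that action is a best response. The algorithm selects an optimal vertex of a best program.

**Definition 1** (Settling). A *cyclic solution* is a periodic infinite-horizon policy in which each decision rule is the algorithm's choice for the values of the policy that follows it. The algorithm *settles* if there are finitely many cyclic solutions such that, from every $V^0$, its values and decision rules converge geometrically to the cycle of one of them.

Deterministic rules that converge to a cycle coincide with it after finitely many backups.

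### 2.1 Switching systems

We treat both algorithms in one framework.

**Definition 2** (Switching system). A *switching system* consists of compact Euclidean sets $\Theta$ and $X$, a finite alphabet $\Sigma$, continuous maps $F_\sigma:\Theta\times X\to X$, finitely many continuous real *tests* on $\Theta\times X$, and a closed set of *admissible* triples $(\theta,V,\sigma)$.

A *run at $\theta$* is a sequence $(V^t,\sigma_t)_{t\ge0}$ with $(\theta,V^t,\sigma_t)$ admissible and $V^{t+1}=F_{\sigma_t}(\theta,V^t)$. A *two-sided* run is indexed by $t\in\mathbb Z$. We require:

- **(S)** Where no test vanishes, exactly one symbol is admissible, and it depends only on the signs of the tests.
- **(F)** There are $C$ and $\lambda<1$ such that runs at $\theta,\theta'$ with the same first $n$ symbols satisfy $\|V^n-V'^n\|\le C(\lambda^n+\|\theta-\theta'\|)$.

A time is a *$\delta$-tie* if some test has modulus at most $\delta$ there, and a *tie* if some test vanishes. The parameter $\theta$ is *separated* if no two-sided run at $\theta$ has a tie.

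**Lemma 1.** *The non-separated parameters form a closed set. At a separated parameter there are finitely many two-sided runs, all periodic. Every run eventually has the same symbols as one of them and converges to it geometrically.*

The next two lemmas bound the set of non-separated parameters.

**Lemma 2.** *Suppose that every run at $\theta_0$ has finitely many ties. For each $\eta>0$ there are a neighborhood $U$ of $\theta_0$ and a constant $C$ such that, for all $n$, at most $Ce^{\eta n}$ words of length $n$ occur in runs with parameters in $U$.*

**Lemma 3.** *Given $M,\delta>0$ and $r<1$, there is $\kappa$ with the following property. For each $n$, let $\mathcal F_n$ contain at most $Ce^{\eta n}$ polynomials $f$, with coefficients bounded by $M$ and $|f(0)|\ge\delta$. For $0<\lambda<1$, the set*
$$\{z\in[0,r]:\ \text{for all large } n,\ \text{some } f\in\mathcal F_n \text{ has } |f(z)|\le C\lambda^n\}$$
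*has Hausdorff dimension at most $\kappa\eta/\log(1/\lambda)$.*

### 2.2 A second absolute value

Let $\mathbb K$ be the countable field generated by the rewards, costs and transition probabilities. An absolute value $|\cdot|_*$ is *non-Archimedean* if $|x+y|_*\le\max(|x|_*,|y|_*)$. In that case a sum with one strictly largest term is nonzero. For vectors we take the maximum over coordinates.

**Lemma 4.** *Let $z_1,\dots,z_k\in\mathbb R$ be algebraically independent over $\mathbb K$, and let $e_1,\dots,e_k\in(0,1)$. There is a non-Archimedean absolute value on $\mathbb R$ that equals $1$ on $\mathbb K\setminus\{0\}$ and has $|z_j|_*=e_j$.*

*Proof.* Complete the $z_j$ to a transcendence basis of $\mathbb R$ over $\mathbb K$. Give $z_j$ weight $e_j$ and the other basis elements weight $1$. Assign to a polynomial in the basis the largest weight of its monomials. This Gauss norm is multiplicative, so it defines an absolute value on the fraction field. A non-Archimedean absolute value extends to every algebraic extension [Lang, 2002, Ch. XII], and hence to $\mathbb R$. □

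## 3 Periodicity of Backwards Induction

### 3.1 Deterministic helpers

A *comparison* is a difference $Q_i(s,a)-Q_i(s,b)$. We discard it if $a$ and $b$ have the same reward and the same transition row for agent $i$, since it is then identically zero. A *comparison algorithm* selects a deterministic decision rule as a fixed function of the signs of some comparisons. PURE is an example.

Fix a comparison and a sequence of deterministic decision rules for the later steps. Let $d_j$ be the difference between taking $a$ and taking $b$ in agent $i$'s expected reward $j$ steps later, under $\mu_i$.

**Definition 3** (Non-degeneracy). A game is *non-degenerate* for a comparison algorithm if, for every comparison it uses and every infinite sequence of deterministic decision rules, some $d_j$ with $j\ge0$ is nonzero.

This condition does not involve $\gamma$. It holds if compared actions have different immediate rewards. It also holds for every pair of kernels and almost every state reward $\rho$ in the model of Dimitrakakis et al., with or without intervention costs. Indeed, if $d_0=0$ then the two rows differ, so $d_1\ne0$ for $\rho$ outside finitely many hyperplanes.

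**Theorem 1.** *Fix a comparison algorithm, such as PURE, and a game that is non-degenerate for it. There is a relatively closed set $E\subset(0,1)$ of Hausdorff dimension zero such that the algorithm settles for every $\gamma\notin E$.*

We describe the switching system and the key step here. Take $\Theta=[1-r,r]$ with $1/2<r<1$. Let $R$ bound the absolute rewards, and let $X=\{\|V\|_\infty\le B\}$ with $B\ge R/(1-r)$. Symbols are deterministic decision rules, $F_\sigma$ is the backup under $\sigma$, and the tests are the comparisons used. The algorithm's choice is admissible, and at a tie every symbol is admissible.

The admissible set is closed and (S) holds. A common backup turns a distance $D$ into at most $rD+B|\gamma-\gamma'|$, which gives (F). Unrolling the backups, a test at time $n$ equals
$$\sum_{j=0}^{n}d_j\gamma^j+\gamma^{n+1}\,\ell\cdot V_i^0 . \tag{3.1}$$
Here $d_j\in\mathbb K$ and $\ell\in\mathbb K^{\mathcal S}$ depend only on the test and on $\sigma_{n-1},\dots,\sigma_0$, with $|d_j|\le2R$ and $\|\ell\|_1\le2$.

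By non-degeneracy and König's lemma, there is a $k$ such that one of $d_0,\dots,d_k$ is always nonzero. These coefficients take finitely many values, so the first nonzero one has modulus at least some $\delta_0>0$.

**Lemma 5.** *If $\gamma$ is transcendental over $\mathbb K$, every run at $\gamma$ has finitely many ties.*

*Proof.* Take $|\gamma|_*=1/2$ in Lemma 4. Each backup gives $|V^{t+1}|_*\le\max(1,|V^t|_*/2)$, so $|V^t|_*\le1$ for all $t\ge t_0$. For $t\ge t_0+k$, apply (3.1) with $n=k$ to the run started at time $t-k$. The first nonzero term has absolute value $2^{-j}$ for some $j\le k$. Every other term is strictly smaller, so the test is nonzero. □

Appendix A combines this with Lemmas 1–3 to prove Theorem 1.

For $\gamma\notin E$ we also get a finite procedure. After each backup, evaluate the policies that repeat the last $q\le t$ decision rules, and stop when one is a cyclic solution.

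**Corollary 1.** *Consider a turn-taking stochastic game with any number of players, in which the actions at each state give distinct immediate rewards to the player who moves. For all $\gamma$ outside a relatively closed set of Hausdorff dimension zero:*

1. *There are finitely many subgame perfect equilibria in deterministic, time-dependent Markov policies, and all are periodic.*
2. *From any starting values, value iteration produces the decision rules of one of them after finitely many steps.*

*Proof.* Value iteration is a comparison algorithm with $d_0\neq0$ for every comparison used. The proof of Theorem 1 shows that each $\gamma\notin E$ is separated. By the one-shot deviation principle, the equilibria are the sequences of decision rules in which each rule is greedy for the values of its successors. Read backwards and continued by value iteration, such a sequence is a two-sided run. Conversely, every cyclic solution is an equilibrium. Lemma 1 gives both claims. □

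### 3.2 Randomizing helpers in intervention games

An *intervention game* is built from an action set $\mathcal A$, state rewards $\rho$, kernels $\mu_1,\mu_2$ and costs $c(s)>0$. The AI chooses an action in $\mathcal A$. Simultaneously, the human either stays passive or substitutes her own action, which costs both agents $c(s)$.

**Definition 4** (General position). An intervention game is in *general position* if the following holds for each state $s$ and each vector $\tilde\rho$ with $\tilde\rho(s')\in\{\rho(s'),\rho(s')-c(s')\}$ for all $s'$. The points
$$\big(\mu_2(s,a)\cdot\tilde\rho,\ \mu_1(s,a)\cdot\rho\big),\qquad a\in\mathcal A,$$
have distinct first coordinates and distinct second coordinates, and no three are collinear.

Write $\mu_2^\alpha=(1-\alpha)\mu_2+\alpha\nu$, where $\nu$ is uniform on $\mathcal S$.

**Theorem 2.** *Fix an intervention game in general position. For almost every $(\gamma,\alpha)\in(0,1)^2$, MIXED settles when the human's kernel is $\mu_2^\alpha$. Consequently, if $|\mathcal S|\ge2$, MIXED settles for Lebesgue-almost every $(\rho,c,\mu_1,\mu_2,\gamma)$.*

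The override option is what makes this possible. Whenever the AI randomizes, the human is indifferent about overriding. Her value is then that of her favorite action minus the cost, whatever the mixing probabilities are. Those probabilities therefore cannot amplify a perturbation of her values.

## 4 Examples

**Robust aperiodicity.** Without the override structure, such amplification does occur.

**Theorem 3.** *Among MVDPs with three states, three actions per agent and state rewards, there is a nonempty open set with the following property. When MIXED starts from $V_1^0=V_2^0=\rho$, distinct discount factors in $[0.9,0.95]$ give distinct sequences of human actions. In particular, the sequence is eventually periodic for at most countably many of them.*

In the construction, the human's relative value follows the tent map $\xi\mapsto\gamma(1-2|\xi|)$. By Theorem 1, PURE settles for almost every game and discount factor in the same region.

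**Uncountably many exceptions.** Consider an intervention game with states $s,H,L$, rewards $0,1,0$ and cost $c=1/4$. Both $H$ and $L$ lead to $L$. At $s$, action $a$ truly leads to $H$ and action $b$ to $L$. The human believes that $a$ stays at $s$, and that $b$ leads to $s$ or $H$ with equal probability. When indifferent, she stays passive. The game is non-degenerate, with $k=1$.

**Proposition 1.** *In this game, started from $V_1^0=V_2^0=\rho$, the decisions of PURE are not eventually periodic for uncountably many $\gamma$. The periods at the other discount factors are unbounded.*

**A degenerate game.** Theorem 1 needs some hypothesis. Take one agent, zero rewards, and a chain on three states that advances cyclically with probability $1/4$ and otherwise stays put. At a fourth state, the agent enters either state 1 or state 2. Let $V^0$ be the indicator of state 1.

The comparison at time $t$ has the sign of $\operatorname{Re}(wz^t)$, where $w\ne0$ and $z=(3+e^{2\pi i/3})/4$. The number $z/\bar z$ lies in $\mathbb Q(e^{2\pi i/3})$ and has argument in $(0,\pi/3)$, so it is not a root of unity. The decisions are therefore aperiodic for every $\gamma$.

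## 5 Conclusion

A helper computed by backwards induction almost always approaches a finite cycle if it is deterministic, or if the human's only power is to override it. Randomization under more general joint control can destroy the cycle robustly.

Three questions remain open. Our proofs give no bound on the period or on the time needed to reach it. They do not determine whether a given rational discount factor is exceptional. Finally, Theorem 2 perturbs the human's kernel, and we do not know whether varying $\gamma$ alone is enough.

## References

- R. Bellman. *Dynamic Programming.* Princeton University Press, 1957.
- H. Bruin and J. Deane. Piecewise contractions are asymptotically periodic. *Proc. AMS*, 2009.
- V. Bucarey López, E. Della Vecchia, A. Jean-Marie and F. Ordóñez. Stationary strong Stackelberg equilibrium in discounted stochastic games. *IEEE Trans. Automatic Control*, 2023.
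- J. Buzzi. Intrinsic ergodicity of affine maps in $[0,1]^d$. *Monatsh. Math.*, 1997.
- M. Çelikok, F. Oliehoek and S. Kaski. Best-response Bayesian reinforcement learning with Bayes-adaptive POMDPs for centaurs. arXiv:2204.01160, 2022.
- B. Chazelle. Diffusive influence systems. *SIAM J. Computing*, 2015.
- C. Dimitrakakis, D. Parkes, G. Radanovic and P. Tylkin. Multi-view decision processes: the helper-AI problem. *NIPS*, 2017.
- J. P. Gaivão. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. Preprint, 2022.
- J. P. Gaivão and B. Pires. Multi-dimensional piecewise contractions are asymptotically periodic. Preprint, 2024.
- S. Jain and C. Liverani. Piecewise contractions. *Ergodic Theory Dynam. Systems*, 2025.
- N. Jeong and D. Lee. Finite-time analysis of Q-value iteration for general-sum Stackelberg games. arXiv:2604.04394, 2026.
- B. Kruglikov and M. Rypdal. A piece-wise affine contracting map with positive entropy. *Discrete Contin. Dyn. Syst.*, 2006.
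- S. Lang. *Algebra*, revised third edition. Springer, 2002.
- P. Monsky. On dividing a square into triangles. *Amer. Math. Monthly*, 1970.
- A. Nogueira, B. Pires and R. Rosales. Topological dynamics of piecewise $\lambda$-affine maps. *Ergodic Theory Dynam. Systems*, 2018.
- F. Rhodes and C. Thompson. Topologies and rotation numbers for families of monotone functions on the circle. *J. London Math. Soc.*, 1991.
- M. Zinkevich, A. Greenwald and M. Littman. Cyclic equilibria in Markov games. *NIPS*, 2005.

## A Collected Proofs

We use one compactness fact repeatedly. Any sequence of runs has a subsequence along which the parameters and all coordinates converge, and the limit is a run.

*Proof of Lemma 1.* A limit of two-sided runs with a tie at time $0$ is another such run. This proves closedness.

Let $\theta$ be separated. There are $n$ and $\delta>0$ such that no run has a $\delta$-tie at a time $t\ge n$. Otherwise, take runs with $1/j$-ties at times $t_j\ge j$, shift those times to $0$, and pass to a two-sided limit with a tie.

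By (F) and uniform continuity, there is $k\ge n$ such that runs with the same first $k$ symbols have tests within $\delta$ of each other at time $k$. By (S), their next symbols agree. Blocks of $k$ consecutive symbols therefore evolve under a map on a finite set. Hence every run has eventually periodic symbols, and every two-sided run has one of finitely many periodic symbol sequences.

Applying (F) from the remote past shows that a two-sided run is determined by its symbols. It is therefore periodic. If the symbols of a run have eventual period $q$, apply (F) to the run and its shift by $q$. This gives $\|V^{t+q}-V^t\|=O(\lambda^t)$, so the run converges geometrically to a periodic run. □

*Proof of Lemma 2.* Fix $\varepsilon>0$. We claim that there are $L$, $\delta>0$ and a neighborhood $U$ such that every run with parameter in $U$ has a prefix, of some length $1\le m\le L$, with at most $\varepsilon m$ $\delta$-ties.

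Suppose not. For each $j$, take a run with parameter within $1/j$ of $\theta_0$ in which every prefix of length $m\le j$ has more than $\varepsilon m$ $1/j$-ties. Pass to a subsequence on which the runs and the indicators of these times converge. The limit run at $\theta_0$ has more than $\varepsilon m$ ties before time $m$, for every $m$. This contradicts the hypothesis.

Cutting a run into successive such prefixes shows that at most $\varepsilon(n+L)$ of its first $n$ times are $\delta$-ties.

Now use (F) to choose $k$ and shrink $U$, so that runs sharing $k$ consecutive symbols have tests within $\delta$ of each other immediately afterwards. At a time $t\ge k$ that is not a $\delta$-tie, (S) makes $\sigma_t$ a function of the preceding $k$ symbols. This function is the same for all runs with parameters in $U$.

A word is thus specified by its first $k$ symbols, the positions of the $\delta$-ties, and the symbols at those positions. The number of words is at most
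$$|\Sigma|^k\sum_{j\le\varepsilon(n+L)}\binom nj|\Sigma|^j,$$
which is $O(e^{\eta n})$ when $\varepsilon$ is small enough. □

*Proof of Lemma 3.* Fix $r<r_1<r_2<1$. Each $f$ is bounded by $M'=M/(1-r_2)$ on $|z|\le r_2$. By Jensen's formula it has at most $\kappa$ zeros $z_j$ in $|z|\le r_1$, counted with multiplicity, where $\kappa\ge1$ depends only on $M,\delta,r$.

Put $g=f/\prod_j(z-z_j)$. Then $|g(0)|\ge\delta$, and the maximum principle gives $|g|\le M''=M'(r_2-r_1)^{-\kappa}$ on $|z|\le r_2$. The function $\log(M''/|g|)$ is nonnegative and harmonic on $|z|<r_1$. Harnack's inequality gives $|g|\ge c_0$ on $|z|\le r$, with $c_0>0$ independent of $f$.

So if $|z|\le r$ and $|f(z)|\le\varepsilon<c_0$, then $z$ is within $(\varepsilon/c_0)^{1/\kappa}$ of some $z_j$. The condition at level $n$ therefore confines $z$ to $O(e^{\eta n})$ intervals of length $O(\lambda^{n/\kappa})$. This bounds the dimension of the set where the condition holds for all $n\ge n_0$. Take the union over $n_0$. □

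*Proof of Theorem 1.* Two-sided runs satisfy $\|V^t\|_\infty\le R/(1-\gamma)$, so they do not depend on the choice of $r$ or $B$. Let $E$ be the set of non-separated $\gamma$. It is relatively closed by Lemma 1.

Let $\gamma\notin E$, and choose $B$ so that $X$ contains $V^0$. Lemma 1 gives convergence to one of finitely many periodic runs. Such a run has no ties, so it follows the algorithm. Its values are those of the associated periodic policy, since the policy evaluation equations have a unique bounded solution. Thus the algorithm settles.

It remains to bound the dimension. Fix $r$ and $\eta>0$. By Lemmas 5 and 2, each $\gamma_0\in\Theta$ transcendental over $\mathbb K$ has a neighborhood $U$ with $O(e^{\eta n})$ words of length $n$.

For $n\ge k$, form $\mathcal F_n$ as follows. For each such word and each test, divide the polynomial $\sum_{j\le n}d_jz^j$ by its lowest power of $z$. The result has coefficients bounded by $2R$ and constant term of modulus at least $\delta_0$.

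If $\gamma\in E\cap U$, shifting a two-sided run gives a tie at any prescribed time $n$. By (3.1), some $f\in\mathcal F_n$ then satisfies
$$|f(\gamma)|\le 2B(1-r)^{-k}r^{n+1}.$$
Lemma 3 gives $\dim(E\cap U)\le\kappa\eta/\log(1/r)$, with $\kappa$ independent of $\eta$ and $U$.

Countably many such neighborhoods cover all but countably many points of $\Theta$, so the same bound holds for $E\cap\Theta$. Let $\eta\to0$, and then let $r\to1$ along a sequence. □

*Proof of Theorem 2.* We first give the human her own discount factor $\beta$, with $\theta=(\gamma,\beta)\in[1-r,r]^2$. Steps 1–4 show that almost every $\theta$ is separated.

**Step 1: the switching system.** At a state $s$, put
$$x_a=\mu_2(s,a)\cdot V_2,\qquad y_a=\mu_1(s,a)\cdot V_1,\qquad g_a=\beta\big(\max_b x_b-x_a\big).$$
An override with $b$ is a best response only if $g_b=0$. In that case the AI does strictly better by playing $b$ itself. So MIXED always leaves the human passive, and sets
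$$V_1'(s)=\rho(s)+\gamma\max\{p\cdot y:\ p\in\Delta(\mathcal A),\ p\cdot g\le c(s)\}. \tag{A.1}$$

A vertex of this program is of one of two kinds. It may be a pure action $a$, which we label $a$. Otherwise it mixes two actions $a,b$ and makes the constraint tight. We then label it $(a,b,m)$, where $m$ maximizes $x$, and
$$p_a=\frac{c(s)-\beta(x_m-x_b)}{\beta(x_b-x_a)}. \tag{A.2}$$
In the two cases, respectively,
$$V_2'(s)=\rho(s)+\beta x_a,\qquad V_2'(s)=\rho(s)-c(s)+\beta x_m. \tag{A.3}$$

A symbol assigns a label to each state. Equations (A.1) and (A.3) define $F_\sigma$ on any sufficiently large box $X=\{\|V\|_\infty\le B\}$.

Let $[x,y]_{abe}$ be the determinant with rows $(1,x_j,y_j)$ for $j=a,b,e$, and put $y^0_a=\mu_1(s,a)\cdot\rho$. For all states and distinct actions we use:

- the *human tests* $x_a-x_b$, $\ \beta(x_a-x_b)-c(s)$ and $[x,y^0]_{abe}$;
- the *AI tests* $y_a-y_b$ and $[x,y]_{abe}$.

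A symbol is admissible if it labels an optimal vertex at every state, or if some human test vanishes. This condition is closed, because away from the zeros of the human tests the set of labels is locally constant and the vertices move continuously.

To check (S), suppose that no test vanishes. If the action with the largest $y$ is feasible, it is the unique optimum. Otherwise the unique optimum lies on the edge of the upper convex hull of the points $(x_a,y_a)$ that crosses the abscissa $x_m-c(s)/\beta$. The signs of the tests determine the case, the edge and $m$.

To check (F), note that (A.3) is a $\beta$-contraction that does not involve $V_1$. The maximum in (A.1) is $1$-Lipschitz in $y$. It is also $2B/c(s)$-Lipschitz in $g$: after $g$ changes by $\varepsilon$, mixing in an action with $g_m=0$ at weight $\varepsilon/(c(s)+\varepsilon)$ restores feasibility. Under a common symbol, the distances $D_i$ between the values of two runs thus obey
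$$D_2'\le rD_2+C\|\theta-\theta'\|,\qquad D_1'\le rD_1+CD_2+C\|\theta-\theta'\|.$$
This gives (F) for any $\lambda\in(r,1)$.

As in Theorem 1, separation implies settling. The probabilities (A.2) converge geometrically because the limiting run has no ties.

**Step 2: finitely many ties.** Let $\gamma,\beta$ be algebraically independent over $\mathbb K$, as almost all pairs are. Take $|\beta|_*=1/2$ and $|\gamma|_*=1/4$, and consider any run.

By (A.3), eventually $|V_2^t|_*\le1$. From the next step on, $|V_2^t-\tilde\rho_t|_*<1$ for some vector $\tilde\rho_t$ as in Definition 4. By general position and $c(s)>0$, each human test is then a nonzero element of $\mathbb K$ plus a term of absolute value below $1$. So each has absolute value $1$.

From then on the symbols label optimal vertices, and (A.2) gives $|p|_*\le2$. Hence $|V_1^{t+1}-\rho|_*\le|V_1^t|_*/2$, and eventually $|V_1^t-\rho|_*<1$. General position now gives absolute value $1$ for the AI tests as well. Lemma 2 therefore applies at $(\gamma,\beta)$.

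**Step 3: the human tests.** By (A.3), a human test after a word of length $n\ge1$ equals $f(\beta)+O(r^n)$. The polynomial $f$ depends only on the word and the test. Its coefficients are uniformly bounded, and its constant term belongs to a finite set of nonzero numbers.

Around an algebraically independent pair, take a rectangle $I\times J$ from Lemma 2. Choose $\eta$ so small that the bound in Lemma 3 is below $1$. For almost every $\beta\in J$, there is then an $n$ at which all these finitely many polynomials strictly exceed the error bound in modulus.

For such a $\beta$ there is $\delta>0$ with the following property. In every two-sided run at $(\gamma,\beta)$ with $\gamma\in I$, all human tests have modulus at least $\delta$ at all times.

**Step 4: the AI tests.** Fix such a $\beta$, transcendental over $\mathbb K$. In these two-sided runs,
$$V_1^{t+1}=\rho+\gamma P_tV_1^t,$$
where $P_t$ is the true transition matrix of the selected vertices.

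For each word of length $n$ occurring in these runs, fix one reference run in which it occupies times $0,\dots,n-1$. Mark its quantities with hats. Any of the runs with that word, at any $\gamma\in I$, has $\|V_2^t-\hat V_2^t\|=O(\beta^t)$ for $0\le t\le n$.

The denominators in (A.2) have modulus at least $\beta\delta$, so $\|P_t-\hat P_t\|=O(\beta^t)$ for $0\le t<n$. Consequently, uniformly over words and runs,
$$V_1^n=\sum_{j=0}^{n-1}\gamma^j\hat P_{n-1}\cdots\hat P_{n-j}\,\rho+O(nr^n).$$

An AI test at time $n$ therefore equals $f(\gamma)+O(nr^n)$, where $f$ depends only on the word and the test and has uniformly bounded coefficients. Its constant term is $y_a^0-y_b^0$ or $[\hat x,y^0]_{abe}$. The first is a fixed nonzero number. The second is a human test of the reference run, so its modulus is at least $\delta$.

All but countably many $\gamma_0\in I$ are transcendental over $\mathbb K(\beta)$. Apply Lemma 2 again at each such $(\gamma_0,\beta)$, now with $\eta$ small relative to the constant $\kappa$ for these polynomials. Lemma 3, with $\lambda\in(r,1)$, shows that the non-separated $\gamma$ near $\gamma_0$ form a null set. So they form a null set in $I$.

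The non-separated set is closed, and Fubini's theorem shows that it is null in $I\times J$. Countably many rectangles cover the algebraically independent pairs. Letting $r\to1$, almost every $(\gamma,\beta)\in(0,1)^2$ is separated.

**Step 5: a common discount factor.** Put $\beta=(1-\alpha)\gamma$. Take a two-sided run of the game with kernel $\mu_2^\alpha$ and common discount factor $\gamma$. Subtract from every coordinate of $V_2^t$ the number
$$\alpha\gamma\sum_{j\ge1}\beta^{j-1}\,\nu\cdot V_2^{t-j}.$$
The result is a bounded two-sided run for $\mu_2$ at $(\gamma,\beta)$, with the same programs and the same test signs. So separation at $(\gamma,\beta)$ implies separation in the perturbed game. This proves the first claim.

If $|\mathcal S|\ge2$, almost every game is in general position, since each condition excludes the zero set of a nonzero polynomial. The set $N$ of non-separated tuples $(\rho,c,\mu_1,\mu_2,\gamma)$ is relatively closed, by taking limits of two-sided runs.

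By Fubini's theorem, for almost every $\alpha$ the preimage of $N$ under $\mu_2\mapsto\mu_2^\alpha$ is null. This map is an affine bijection onto the games in which all entries of $\mu_2$ are at least $\alpha/|\mathcal S|$. So $N$ is null among those games. Let $\alpha\to0$ along such values. □

*Proof of Theorem 3.* **The base game.** The states are $s,H,L$, with rewards $\frac12,1,0$. Each agent has actions $\{0,+1,-1\}$. Every transition row has the form
$$\left(\tfrac13,\tfrac13,\tfrac13\right)+u\left(1,-\tfrac12,-\tfrac12\right)+\tfrac{w}{100}(0,1,-1).$$
When the AI plays $a$ and the human plays $e$, the parameters are as follows. All resulting probabilities are positive.

| Situation | $u$ | $w$ |
|---|---|---|
| $\mu_1$ at $s$ | $0$ | $-\mathbb 1\{a\ne0\}-2\cdot\mathbb 1\{e=0\}$ |
| $\mu_2$ at $s$, $e=0$ | $0$ | $-7+16\cdot\mathbb 1\{a\ne0\}$ |
| $\mu_2$ at $s$, $e=\pm1$ | $e/4$ | $-8+18\cdot\mathbb 1\{a=e\}$ |
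| both kernels at $H$ and $L$ | $0$ | $-\mathbb 1\{(a,e)\ne(0,0)\}$ |

For a value vector $V$, put
$$\xi=100\Big(V(s)-\tfrac{V(H)+V(L)}2\Big),\qquad\zeta=V(H)-V(L).$$
A row applied to $V$ gives the mean of $V$ plus $(u\xi+w\zeta)/100$. Let $\mathcal R$ be the region where both agents have $|\xi|\le1$ and $|\zeta-1|\le0.01$. Initially $(\xi,\zeta)=(0,1)$ for both. Below, $\xi$ and $\zeta$ are the human's coordinates.

On $\mathcal R$, the pure pair $(0,0)$ is strictly optimal at $H$ and $L$. At $s$, the program for $e=\pm1$ minimizes $p_{+1}+p_{-1}$. Its constraint against the human's action $0$ is
$$2p_e-16p_{-e}\ge1-\frac{e\xi}{4\zeta}.$$
The unique optimum is
$$p_{-e}=0,\qquad p_e=\frac12-\frac{e\xi}{8\zeta}\in[0.37,0.63],$$
and all other constraints are slack there. Inducing action $0$ is strictly worse for the AI. So it chooses $e=\pm1$ with $e\xi\ge0$, and the human's next coordinates are
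$$G_e(\xi,\zeta,\gamma)=\big(\gamma(\zeta-2e\xi),\ 1\big).$$
The AI's next coordinates lie in $[-0.64,0]\times\{1\}$.

**Nearby games.** In every MVDP, adding a constant to a value vector leaves the decisions unchanged. The coordinates above therefore still evolve autonomously after a perturbation. The optimal vertices found above are unique and non-degenerate on the compact set $\mathcal R$, so they persist and depend smoothly on the data.

Fix a small $\delta\le1/200$. For all sufficiently close games and all $\gamma\in[0.9,0.95]$, the following hold on $\mathcal R$.

- The chosen action is $e=\pm1$ with $e\xi\ge-0.01$. In particular, $|\zeta-2e\xi|\le1.03$.
- The human's next coordinates are a function of $(e,\xi,\zeta,\gamma)$ alone, since her constraint determines the vertex. This function is within $\delta$ of $G_e$ in $C^1$.

It follows that $\mathcal R$ is invariant.

**Separation of orbits.** Suppose that $\gamma\ne\gamma'$ give the same sequence $(e_t)$. Write $\Delta$ for differences between the two orbits. We claim that for all $t\ge2$,
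$$|\Delta\xi^t|\ge2|\Delta\gamma|,\qquad|\Delta\zeta^t|\le|\Delta\xi^t|/100. \tag{A.4}$$

In the base game, $\xi^1=\gamma$, $e_1=+1$ and $(\xi^2,\zeta^2)=(\gamma-2\gamma^2,1)$, whichever $e_0$ is chosen. The derivative of $\gamma-2\gamma^2$ is at most $-2.6$. By $C^1$ closeness, (A.4) holds at $t=2$ in all sufficiently close games.

If (A.4) holds at $t$, then
$$|\Delta\xi^{t+1}|\ge0.9\,(2-0.01)|\Delta\xi^t|-1.03|\Delta\gamma|-2\delta|\Delta\xi^t|\ge1.2\,|\Delta\xi^t|,$$
and $|\Delta\zeta^{t+1}|\le2\delta|\Delta\xi^t|$. So (A.4) persists and $|\Delta\xi^t|\to\infty$, contradicting the invariance of $\mathcal R$.

Distinct discount factors therefore give distinct sequences. Only countably many sequences are eventually periodic. □

*Proof of Proposition 1.* We use a standard rotation number argument [cf. Rhodes and Thompson, 1991]. Let $1/2<\gamma<1$ and $x=V_2(s)$, which starts at $0$. The AI plays $a$ exactly when the human tolerates it, that is, when $x\ge\tau=1-1/(2\gamma)$. Thus $x$ evolves under
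$$f(x)=\begin{cases}\gamma(1+x)/2,&x<\tau,\\ \gamma x,&x\ge\tau.\end{cases}$$

Put $A=\gamma-\frac12$. Then $A<\tau<A+c$, where the second inequality follows from $\gamma+1/(2\gamma)\ge\sqrt2>5/4$. Also
$$f(\tau)=A,\qquad f(\tau^-)=A+c,\qquad \gamma(A+c)<f(A).$$
So $[A,A+c)$ is invariant, and the orbit of $0$ enters it.

On this interval define $F(x)=f(x)+c\,\mathbb 1\{x\ge\tau\}$, and extend by $F(x+c)=F(x)+c$. The map $F$ is strictly increasing. Its generalized inverse $G(y)=\inf\{x:F(x)\ge y\}$ is nondecreasing, commutes with translation by $c$, and satisfies $G\circ F=\mathrm{id}$. It is piecewise linear and jointly continuous in $(y,\gamma)$.

Suppose that $a$ is played $N$ times in $n$ steps from a point $x\in[A,A+c)$. Then $F^n(x)=f^n(x)+cN$, so $G^n(f^n(x))=x-cN$. By monotonicity,
$$\left|N-\frac{A-G^n(A)}{c}\right|\le1 .$$
This holds for every block of $n$ steps in the interval. Hence the long-run frequency $\varphi(\gamma)$ of $a$ exists and lies within $1/n$ of a continuous function of $\gamma$, for every $n$. So $\varphi$ is continuous.

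Each play of $a$ multiplies $x$ by $\gamma$, and $\tau>0$. Stretches of $a$ therefore have bounded length, and $\varphi(\gamma)<1$. After each play of $b$ we have $x\ge1/4$, so at least $\log_2(1/(4\tau))$ plays of $a$ follow. Thus $\varphi(\gamma)\to1$ as $\gamma\downarrow1/2$.

The range of $\varphi$ therefore contains an interval, and with it uncountably many irrational numbers. An eventual period $q$ forces $q\varphi(\gamma)$ to be an integer, which proves the first claim. It also forces $q\ge1/(1-\varphi(\gamma))$. By Theorem 1, PURE settles at discount factors arbitrarily close to $1/2$ from above, so the periods are unbounded. □
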